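# Dimensionality Reduction for Long-Memory Time Series via Filtered Power Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing rates for streaming PCA of time series require fast mixing, and they take PCA of the sample covariance matrix as the accuracy to be matched. This paper drops the mixing requirement and surpasses that benchmark. We combine a one-pass block power method with a high-pass filter, using O(mr) memory to find r components in dimension m. We prove a nonasymptotic error bound that involves only partial sums of the data and needs no Markov or mixing assumption. For geometrically ergodic chains, it removes both logarithms from the sample complexity of Chen, Yang, Wang and Zhao (2018). For Gaussian series with memory parameter d ∈ [0, 1/2), we determine the minimax rate and attain it without knowing d. The algorithm needs a number of samples nearly linear in m, whereas PCA of the sample covariance matrix, downsampled or not, can need order $m^{1/(1-2d)}$.

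## 1 Introduction

Stochastic approximation optimizes an expected objective by reading samples one at a time and discarding them. Its theory usually rests on convexity of the problem and on near independence of the samples. Principal component analysis (PCA) of a time series has neither property. We observe $z_1,\dots,z_N\in\mathbb R^m$ from a centered stationary series whose covariance matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, and we seek
$$U^*\in\operatorname*{argmax}_{U\in\mathbb R^{m\times r}}\ \operatorname{tr}(U^\top\Sigma U)\quad\text{subject to } U^\top U=\mathrm{Id},$$
in one pass and with $O(mr)$ memory.

For independent samples, the algorithm of Oja (1982) is well understood (Jain et al., 2016; Allen-Zhu and Li, 2017; Huang et al., 2021; Pham et al., 2026; Xu and Li, 2026). For geometrically ergodic sub-Gaussian Markov chains, Chen et al. (2018) analyze a downsampled version through diffusion limits. Their main result is the asymptotic sample complexity
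$$N\asymp\frac{rG_m}{\epsilon(\lambda_r-\lambda_{r+1})^2}\log^2\frac{rG_m}{\epsilon(\lambda_r-\lambda_{r+1})}\tag{1}$$
for squared error $\epsilon$ and success probability $3/4$. Here $G_m$ is a variance parameter, and a mixing-time factor is suppressed. Kumar and Sarkar (2023) remove the logarithms when $r=1$, the data are bounded and the chain is reversible. Chen et al. ask how geometric ergodicity can be weakened.

This paper answers that question. We allow long memory, meaning correlations that decay like $k^{2d-1}$ in the lag $k$, with $0<d<1/2$. Two difficulties arise.

- The iterate stays correlated with the incoming data at every lag, so no affordable waiting time makes an update nearly unbiased.
- The sample covariance matrix is itself a poor estimator. A few slow oscillations create spurious eigenvalues of order $mN^{2d-1}$, which can hide the true components.

For the first difficulty, we prove a deterministic perturbation bound for products of matrices, in a norm that rewards cancellation over time. For the second, we subtract a running average from the data, which suppresses the lowest $m$ or so Fourier frequencies. For Gaussian series with time scale $\tau$ and memory parameter $d$, the resulting squared error has order
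$$\frac{r\lambda_r\lambda_{r+1}}{(\lambda_r-\lambda_{r+1})^2}\times\begin{cases}x,&0\le d<1/4,\\ x\log(1/x),&d=1/4,\\ x^{2-4d},&1/4<d<1/2,\end{cases}\qquad x=\frac{m\tau}{N}.\tag{2}$$
We also show that no estimator improves on (2), whatever its memory or running time.

Several earlier works are close to ours. The block power method is due to Mitliagkas et al. (2013) and Hardt and Price (2014), and growing blocks to Li et al. (2016). Those analyses make the error of each block smaller than the eigengap, which we do not need. Spurious components of persistent data are studied by Merlevède et al. (2019) and by Onatski and Wang (2021), who recommend a comparison with differenced data. Tian and Yao (2022) whiten long-memory data with a separable covariance structure, which we do not assume. Shu and Nan (2019) estimate sparse covariance matrices under long memory and prove optimality in regimes where the independent-data rate persists. Chandak et al. (2026) treat stochastic approximation with long-range dependent noise for strongly monotone problems. The threshold $d=1/4$ is classical for scalar sample variances (Hosking, 1996). To our knowledge, the minimax rate (2) for $d>0$ is new even without a memory constraint.

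**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For a random scalar, vector or matrix, $\|Y\|_{L^p}=(\mathbb E\|Y\|_{\rm F}^p)^{1/p}$. The principal angles between two column spans form the diagonal matrix $\Theta(\cdot,\cdot)$. For matrices $\xi_t$ and an integer interval $I$, let $\xi(I)=\sum_{t\in I}\xi_t$. If the $\xi_t$ are symmetric and $\mathcal I=\{I_j\}$ is a deterministic partition of $I$ into intervals, let
$$[\xi]_{\mathcal I}=\Big\|\sum_j\xi(I_j)^2\Big\|^{1/2}.$$
Frequencies $\omega$ range over $[-1/2,1/2]$. Positive constants $c,C$ are absolute, and $c_d,C_d$ depend only on $d$. Their values may change from line to line.

## 2 Dependence Control by Filtering

We first describe the long-memory model. The spectral density $f$ is defined by $\mathbb E z_{t+k}z_t^\top=\int e^{2\pi ik\omega}f(\omega)\,d\omega$.

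**Definition 2.1.** For $d\in[0,1/2)$ and $\tau\ge1$, the class $\mathcal P(d,\tau)$ consists of the centered stationary Gaussian series with $\Sigma\succ0$ and
$$f(\omega)\preceq g(\omega)\Sigma,\qquad g(\omega)=2\tau|\tau\omega|^{-2d}.$$

Different directions may have different spectra, and the eigenvectors of $f(\omega)$ may vary with $\omega$.

**Example 2.2.** A stationary Gaussian autoregression $z_{t+1}=Az_t+\epsilon_t$ with $\|\Sigma^{-1/2}A\Sigma^{1/2}\|\le\rho<1$ has $f\preceq\frac{1+\rho}{1-\rho}\Sigma$. It belongs to $\mathcal P(0,1/(1-\rho))$.

**Example 2.3.** A fractionally integrated Gaussian series of order $d_i\in[0,d]$ has spectral density $|2\sin\pi\omega|^{-2d_i}$ and variance at least one. Any invertible linear image of $m$ independent such series belongs to $\mathcal P(d,1)$.

On this class, ordinary PCA can fail badly, and downsampling does not repair it.

**Proposition 2.4.** For $d\in(0,1/2)$, there is a series in $\mathcal P(d,1)$ with $\Sigma=\operatorname{diag}(2,1,\dots,1)$ and the following property. Fix an integer $1\le\ell\le N/2$. Let $\hat v$ be a leading unit eigenvector of the sample covariance matrix, centered or not, of $z_\ell,z_{2\ell},\dots,z_{\lfloor N/\ell\rfloor\ell}$. Then, with probability at least $9/10$,
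$$\langle\hat v,e_1\rangle^2\le C_d\,N^{1-2d}/m.$$

We therefore discard frequencies rather than samples. Given $a\in[0,1/4]$, define
$$\bar z_1=0,\qquad y_t=z_t-\bar z_t,\qquad\bar z_{t+1}=\bar z_t+ay_t.\tag{3}$$
The choice $a=0$ leaves the data unchanged. The choice $a=m/N$ balances bias and fluctuation for all $d$ and $\tau$ at once. For $N\ge4m\tau$, put
$$\Psi=x\int_x^1v^{-4d}\,dv,\qquad x=m\tau/N.\tag{4}$$
Up to constants depending on $d$, this is the second factor in (2).

**Lemma 2.5.** Let the series belong to $\mathcal P(d,\tau)$, with $N\ge4m\tau$ and $a=m/N$. Put $\zeta_t=\Sigma^{-1/2}y_ty_t^\top\Sigma^{-1/2}-\mathrm{Id}$. For every $p\ge2$, unit vector $u$, interval $I\subseteq[1,N]$ and partition $\mathcal I$ of $I$,
$$\|\mathbb E\zeta_t\|\le C_d\sqrt\Psi,\qquad\|\zeta(I)u\|_{L^p}\le C_d\,p\sqrt{\Psi N|I|},\qquad\big\|[\zeta]_{\mathcal I}\big\|_{L^p}\le C_d\,pN\sqrt\Psi.$$

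Both results are proved in Appendix A.

## 3 Filtered Block Power Algorithm

The algorithm takes a lower bound $\gamma\in(0,1)$ on the relative eigengap and a number $K$ of epochs. Let $L$ be the smallest power of two with $L\ge6/\gamma$, and put $J=1+\log_2L$ and $S=KL$. Epoch $k$ consists of $L$ consecutive blocks, each of size
$$b_k=\Big\lceil\frac N{4L}\Big(\frac1K+2^{k-K}\Big)\Big\rceil.$$
If $N\ge4KL$, the blocks use at most $N$ samples. The epoch lengths satisfy
$$Lb_k\ge\max\{N/(4K),\ 2^{k-K}N/4\}.\tag{5}$$

**Algorithm 1.**

1. Draw $\Omega\in\mathbb R^{m\times r}$ with independent standard Gaussian entries, independently of the data. Set $U_0=\Pi_{\rm Orth}(\Omega)$.
2. Filter the incoming samples by (3).
3. For $s=1,\dots,S$, let $X_s$ be the average of $y_ty_t^\top$ over block $s$, and set $U_s=\Pi_{\rm Orth}(X_sU_{s-1})$.
4. Output $\hat U=U_S$.

Here $\Pi_{\rm Orth}$ returns $r$ orthonormal columns whose span contains that of its argument. Step 3 is the minibatch Oja update with infinite step size. We compute $X_sU_{s-1}$ by accumulating $y_t(y_t^\top U_{s-1})$, so $X_s$ is never stored. The memory is $O(mr)$ and the time is $O(Nmr+Smr^2)$.

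## 4 Theory

The following assumption is in force throughout this section.

**Assumption 4.1.** We have $\lambda_r>0$ and $\lambda_{r+1}\le(1-\gamma)\lambda_r$.

We work in an eigenbasis, so that $\Sigma=\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ with $\Lambda_1$ of size $r$. Matrices are split into blocks $M_{11},M_{12},M_{21},M_{22}$, and vectors into parts $u^{(1)},u^{(2)}$, accordingly. Define
$$W=\operatorname{diag}(\Lambda_1,\lambda_r\mathrm{Id})^{1/2},\qquad\xi_t=W^{-1}(y_ty_t^\top-\Lambda)W^{-1}.$$
Let $E_s$ be the average of $\xi_t$ over block $s$, so that $X_s=\Lambda+WE_sW$. Rescaling the data changes neither $\xi_t$ nor the output span. In Section 4.1 and Appendices B.1–B.3, we therefore take $\lambda_r=1$.

### 4.1 Global Convergence by a Deterministic Estimate

For a square-summable vector sequence $(u_s)_{s\in\mathbb Z}$ with Fourier transform $\hat u$, put
$$\|u\|_H^2=\int(\gamma+|\omega|)\|\hat u(\omega)\|^2d\omega,\qquad\|u\|_{H^*}^2=\int\frac{\|\hat u(\omega)\|^2}{\gamma+|\omega|}\,d\omega.$$
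These Hilbert norms are dual under the pairing $\sum_s\langle u_s,v_s\rangle$. Matrices $B_1,\dots,B_S$, extended by zero, define an operator $\mathcal M_B:H\to H^*$ by $(\mathcal M_Bu)_s=B_su_s$. We write $\|\cdot\|_{\rm HS}$ for its Hilbert–Schmidt norm, and set
$$\varrho=1-\gamma/3,\qquad\beta=\|\mathcal M_E\|,\qquad F_s=(E_s)_{21},\qquad\tilde F_s=\varrho^{S-s}F_s.$$
Note that $1-\gamma\le\varrho^3$ and $\varrho^L\le e^{-2}$.

**Proposition 4.2.** Let $M=X_S\cdots X_1$. If $\beta\le c$, then $M_{11}$ is invertible, and $D=M_{22}-M_{21}M_{11}^{-1}M_{12}$ satisfies
$$\|D\|\,\|M_{11}^{-1}\|\le C\gamma^{-1}e^{-2K}.\tag{6}$$
Moreover, with $Z=\sum_{s=1}^S\Lambda_2^{S-s}F_s\Lambda_1^{-(S-s)-1/2}$,
$$\|M_{21}M_{11}^{-1}-Z\|_{\rm F}\le C\beta\,\|\mathcal M_{\tilde F}\|_{\rm HS}.\tag{7}$$

Bound (6) makes the algorithm forget its random start. Bound (7) shows that the remaining error is close to a weighted sum of the block errors. The proof, in Appendix B.1, follows the Green's function argument for the stability of exponential dichotomies (Coppel, 1978). Measuring a perturbation as a map from $H$ to $H^*$ is an idea from the theory of form-bounded perturbations (Kato, 1966).

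The two operator norms are controlled by partial sums. For $0\le j<J$, let $\mathcal D_{kj}$ be the partition of the $L$ block indices of epoch $k$ into intervals of length $2^j$. Let $\mathcal D$ be the union of all these partitions.

**Lemma 4.3.** We have
$$\beta^2\le CJ\max_{k\le K}\sum_{j<J}[E]_{\mathcal D_{kj}}^2,\qquad\|\mathcal M_{\tilde F}\|_{\rm HS}^2\le CJ\sum_{I\in\mathcal D}\|\tilde F(I)\|_{\rm F}^2.$$

The proof is in Appendix B.2.

### 4.2 Rate of Convergence without Mixing

Randomness of the data enters only through the next assumption.

**Assumption 4.4.** There are $p\ge2$ and $w,\varepsilon\ge0$, possibly depending on $N$, such that every interval $I\subseteq[1,N]$ satisfies:

(a) $\|\xi(I)_{21}\|_{L^p}\le\sqrt{w|I|}$;

(b) if $|I|\ge N/(4K)$, then $\|[\xi]_{\mathcal I}\|_{L^p}\le\varepsilon|I|$ for every partition $\mathcal I$ of $I$.

**Theorem 4.5.** There are absolute constants $C_0\ge2$, $C$ and $c$ with the following property. Let $\delta\in(0,1/4]$, and suppose Assumption 4.4 holds with
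$$K\ge C_0\log\frac m{\gamma\delta},\qquad N\ge4KL,\qquad\varepsilon\le\frac{c\gamma}{J^2}\Big(\frac\delta K\Big)^{1/p}.$$
Then, with probability at least $1-\delta$,
$$\|\sin\Theta(\hat U,U^*)\|_{\rm F}\le\frac{C}{\delta^{1/p}\gamma}\sqrt{\frac wN}+e^{-K}.$$

The proof is in Appendix B.3. To apply the theorem to a general stationary series, let $\hat\Sigma_n=n^{-1}\sum_{t\le n}z_tz_t^\top$ and
$$\mathcal V_N=\max_{n\le N}\,n\,\mathbb E\|(\hat\Sigma_n)_{21}\|_{\rm F}^2,\qquad\mathcal W_N=\max_{n\le N}\,n\,\mathbb E\|\hat\Sigma_n-\Sigma\|_{\rm F}^2.$$
Put $\Delta=\gamma\lambda_r$, which is the eigengap when $\gamma$ is exact.

**Corollary 4.6.** Let $(z_t)$ be any centered, strictly stationary series with finite fourth moments. Let $\delta\in(0,1/4]$, $a=0$ and $K=\lceil C_0\log(mN/(\gamma\delta))\rceil$. If
$$N\ge4KL+\frac{CK^2J^4\,\mathcal W_N}{\delta\Delta^2},\tag{8}$$
then, with probability at least $1-\delta$,
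$$\|\sin\Theta(\hat U,U^*)\|_{\rm F}^2\le\frac{C\,\mathcal V_N}{\delta\Delta^2N}+\frac1{N^2}.$$

*Proof.* We have $\|W^{-1}\|^2=1/\lambda_r$ and $[\xi]^2_{\mathcal I}\le\sum_j\|\xi(I_j)\|_{\rm F}^2$. Hence Assumption 4.4 holds with $p=2$, $w=\mathcal V_N/\lambda_r^2$ and $\varepsilon^2=4K\mathcal W_N/(N\lambda_r^2)$. Apply Theorem 4.5. ∎

We give three implications.

**(a) Geometrically ergodic chains.** Such a chain has geometrically decaying strong mixing coefficients $\alpha_k$ (Bradley, 2005). The inequality of Davydov (1968) bounds the covariance of functions $Y$ of $z_0$ and $Y'$ of $z_k$ by $C\alpha_k^{1/2}\|Y\|_{L^4}\|Y'\|_{L^4}$. For sub-Gaussian data, this gives $\mathcal V_N\le\mathcal W_N=O(1)$. Thus $O(1/\epsilon)$ samples suffice at every rank, against $O(\epsilon^{-1}\log^2(1/\epsilon))$ in (1). If the chain starts from a fixed state, discarding half of the stream reduces to the stationary case, up to an exponentially small probability.

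**(b) Explicit constants.** The parameter in (1) is $G_m=\max_{j\le r}\sum_{i>r}\mathbb E(z^i_0z^j_0)^2$. If the maximal correlation between $z_0$ and $z_k$ is at most $\rho_k$, then $\mathcal V_N\le rG_m(1+2\sum_{k=1}^{N-1}\rho_k)$. For $\rho_k=\rho^k$ and small $\epsilon$, the sample complexity is $O\big(rG_m/((1-\rho)\Delta^2\epsilon)\big)$.

**(c) Very slow decay.** Condition (8) holds for all large $N$ as soon as the lag-$k$ autocovariances of the entries of $z_tz_t^\top$ are $o(1/\log^2k)$.

### 4.3 Minimax Optimality under Long Memory

We now switch the filter on. Let $\mathcal P(d,\tau,\gamma)$ be the set of series in $\mathcal P(d,\tau)$ that satisfy Assumption 4.1, and recall $\Psi$ from (4).

**Theorem 4.7.** Let $\delta\in(0,1/10]$ and $N\ge4m\tau$. Run Algorithm 1 with $a=m/N$ and $K=\lceil C_0\log\frac{mN}{\gamma(1-\gamma)\delta}\rceil$. Suppose that
$$\Psi\le\frac{c_d\,\gamma^2}{K^3J^4\log^2(1/\delta)}.\tag{9}$$
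Then, for every series in $\mathcal P(d,\tau,\gamma)$, with probability at least $1-\delta$,
$$\|\sin\Theta(\hat U,U^*)\|_{\rm F}^2\le C_d\log^2(1/\delta)\,\frac{r(1-\gamma)}{\gamma^2}\,\Psi.$$

The algorithm uses neither $d$ nor $\tau$, and the bound does not involve $\lambda_1/\lambda_r$.

**Theorem 4.8.** Let $2r\le m$ and $N\ge4m\tau$. For every estimator $\tilde U$ based on $z_1,\dots,z_N$, there is a series in $\mathcal P(d,\tau,\gamma)$ for which, with probability at least $1/4$,
$$\|\sin\Theta(\tilde U,U^*)\|_{\rm F}^2\ge c_d\,r\min\Big\{1,\frac{1-\gamma}{\gamma^2}\Psi\Big\}.$$

The proofs are in Appendices B.4 and B.5. With $\delta=1/10$ and under (9), the two bounds agree up to a constant depending only on $d$. Substituting $\gamma=1-\lambda_{r+1}/\lambda_r$ gives (2). For $\gamma\le1/2$, Theorem 4.8 also shows that (9) is necessary, up to its logarithms, for an error much smaller than $r$.

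On the series of Proposition 2.4, Algorithm 1 is consistent with $N=m(\log m)^{C_d}$ samples. The sample eigenvector is asymptotically orthogonal to the truth whenever $N=o(m^{1/(1-2d)})$. At $d=0.4$, for example, the requirement drops from order $m^5$ to nearly linear in $m$.

## 5 Discussions

The analysis separates the algorithm from the dependence structure. Proposition 4.2 holds for each data sequence, so a new time series model requires only the two partial-sum bounds of Assumption 4.4. Our algorithm starts at random, and we do not describe the escape from a saddle point, which Chen et al. (2018) obtain from their diffusion limit.

The following questions remain open.

- Algorithm 1 needs $\gamma$ and $N$ in advance. Pham et al. (2026) avoid knowledge of the gap for independent data by averaging. We do not know whether this extends to long memory.
- Theorem 4.7 concerns Gaussian series whose spectral singularity is at frequency zero. Non-Gaussian series and seasonal singularities fall under Corollary 4.6, but we do not determine their minimax rates.
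- We have not optimized the logarithms in (8) and (9).

## A Detailed Proofs in Section 2

We write $T(h)$ for the $N\times N$ Toeplitz matrix with entries $\int e^{2\pi i(s-t)\omega}h(\omega)\,d\omega$. For $\lambda\in[0,1]$,
$$|1-\lambda e^{2\pi i\omega}|\ge\max\{1-\lambda,\ 2|\omega|\},\tag{10}$$
because the square of the left side is $(1-\lambda)^2\cos^2\pi\omega+(1+\lambda)^2\sin^2\pi\omega$.

### A.1 Proof of Proposition 2.4

Take $f=h_0\Sigma$, where $h_0(\omega)=|\omega|^{-2d}/\int|\omega|^{-2d}$. The denominator is at least one, so the series belongs to $\mathcal P(d,1)$. Its coordinates are independent.

Let $n=\lfloor N/\ell\rfloor$ and $k=\lfloor n/2\rfloor\ge n/3$. Let $q$ be the average of the first $k$ retained samples minus the average of the next $k$. On $[1/(8k\ell),1/(4k\ell)]$, the transfer function of this linear combination has modulus at least $2\sin(\pi/8)\cos(\pi/4)>1/2$. Each coordinate of $q$ therefore has variance at least $c_d(k\ell)^{2d-1}\ge c_dN^{2d-1}$. The lower tail of the $\chi_m^2$ law gives $\|q\|^2\ge c_dmN^{2d-1}$ with probability at least $0.95$.

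Let $\hat\Sigma$ be the sample covariance matrix, normalized by $n$. For either centering, Jensen's inequality on the two groups gives $\hat\Sigma\succeq qq^\top/6$. Also $\mathbb E\,e_1^\top\hat\Sigma e_1\le2$, so $e_1^\top\hat\Sigma e_1\le40$ with probability at least $0.95$. The claim follows from $\|\hat\Sigma\|\langle\hat v,e_1\rangle^2\le e_1^\top\hat\Sigma e_1$. ∎

### A.2 Proof of Lemma 2.5

The filter commutes with $\Sigma^{-1/2}$, so we take $\Sigma=\mathrm{Id}$. In this proof, $C$ may depend on $d$. Put $\psi=\sqrt\Psi$ and $x=a\tau\le1/4$. From (4), $\Psi\ge3x/4$ and $\Psi\ge x^{2-4d}/4$. Direct computation then gives
$$\int_{|\omega|\le a}g\le C\psi,\qquad g(a)\le\frac{C\psi}a,\qquad\int_{a<|\omega|\le1/\tau}g^2\le\frac{C\Psi}a,\qquad\tau\le\frac{C\min\{\psi,\Psi\}}a.\tag{11}$$

**Bias.** For a unit vector $u$, the function $h=u^\top fu$ satisfies $0\le h\le g$ and $\int h=1$. Since $g\le2\tau$ for $|\omega|>1/\tau$, (11) gives $\int_{|\omega|>a}h^2\le C\Psi/a$. By Cauchy–Schwarz,
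$$\int\min\{1,a/|\omega|\}\,h\le C\psi+\sqrt{2a}\sqrt{C\Psi/a}\le C\psi.\tag{12}$$
The average $\bar z_t$ has transfer function $\chi_t(\omega)=\sum_{j=1}^{t-1}a(1-a)^{j-1}e^{-2\pi ij\omega}$. By (10), $|\chi_t|\le\min\{1,a/|\omega|\}$ for $1\le t\le\infty$. Hence
$$|u^\top(\mathbb E\zeta_t)u|=\Big|\int(|1-\chi_t|^2-1)h\Big|\le3\int|\chi_t|h\le C\psi,$$
which is the first claim.

**Covariance of the filtered sample.** Let $\bar z_t^\infty=\sum_{j\ge1}a(1-a)^{j-1}z_{t-j}$. Then
$$y_t=(z_t-\bar z^\infty_t)+(1-a)^{t-1}\bar z_1^\infty.$$
By (12), $\operatorname{Cov}(\bar z_1^\infty)\preceq C\psi\,\mathrm{Id}$. The first term is stationary, with spectral density at most $(g_0+8\tau)\mathrm{Id}$, where $g_0=|1-\chi_\infty|^2g\,\mathbf 1_{|\omega|\le1/\tau}$. We have
$$|1-\chi_\infty|=\frac{|1-e^{-2\pi i\omega}|}{|1-(1-a)e^{-2\pi i\omega}|}\le\min\{2,\ 2\pi|\omega|/a\}.$$
Thus $g_0\le Cg(a)\le C\psi/a$ and $\int g_0^2\le C\Psi/a$, by (11).

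It follows that the stacked vector $y=(y_1,\dots,y_N)$ has covariance at most $A\otimes\mathrm{Id}$, where
$$A=A_0+16\tau\,\mathrm{Id},\qquad A_0=2T(g_0)+C\psi\,vv^\top,\qquad v_t=(1-a)^{t-1}.$$
Let a subscript $I$ denote restriction to the indices in $I$. Since $\|v_I\|^2\le\min\{|I|,1/a\}$, Parseval's identity and (11) give
$$\|A\|\le C\psi/a,\qquad\|(A_0)_I\|_{\rm F}^2\le C|I|\Psi/a.$$

Let $B$ be the covariance matrix of $(\langle u,y_t\rangle)_{t\le N}$. Then $B\preceq A$ and $B_{tt}\le4$. The number $\theta=\operatorname{tr}(A_IB_I)$ is at least $\|B_I\|_{\rm F}^2$, so $\theta\le\|(A_0)_I\|_{\rm F}\sqrt\theta+64\tau|I|$. Solving for $\theta$ yields
$$\operatorname{tr}(A_IB_I)\le C|I|\Psi/a.\tag{13}$$

**Fluctuations.** Fix $\mathcal I=\{I_j\}$ and $q\ge2$. Consider the bilinear map
$$Q_u(y,y')=\Big(\sum_{t\in I_j}y_t\langle u,y'_t\rangle\Big)_j,$$
and put $Y_u=Q_u(y,y)-\mathbb EQ_u(y,y)$. Let $y'$ be an independent copy of $y$. Jensen's inequality, followed by the rotation $(y,y')\mapsto(y+y',y-y')/\sqrt2$, gives the standard decoupling bound
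$$\|Y_u\|_{L^q}\le\|Q_u(y,y)-Q_u(y',y')\|_{L^q}\le2\|Q_u(y,y')\|_{L^q}.$$

By Gaussian concentration, a centered Gaussian vector with covariance $\Gamma$ has $L^q$ norm at most $\sqrt{\operatorname{tr}\Gamma}+C\sqrt{q\|\Gamma\|}$. We use this twice. Let $\eta=(\langle u,y'_t\rangle)_{t\in I}$, and let $\tilde A$ be block diagonal with blocks $A_{I_j}$.

Given $y'$, the vector $Q_u(y,y')$ is Gaussian with covariance at most $(\Xi A_I\Xi^\top)\otimes\mathrm{Id}$, where $\Xi_{jt}=\eta_t\mathbf 1_{t\in I_j}$. Since $\operatorname{tr}(\Xi A_I\Xi^\top)=\eta^\top\tilde A\eta$, its conditional $L^q$ norm is at most $C\sqrt{m+q}\,\|\tilde A^{1/2}\eta\|$.

Next, the covariance of $\tilde A^{1/2}\eta$ has trace at most $C|I|\Psi/a$, by (13) applied to each $I_j$. Its spectral norm is bounded both by this trace and by $\|A\|^2$. Therefore
$$\|Y_u\|_{L^q}\le C\psi\sqrt{m+q}\,\Big(\sqrt{|I|/a}+\sqrt q\,\min\big\{\sqrt{|I|/a},\ 1/a\big\}\Big).\tag{14}$$

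The second claim follows from (14) with $\mathcal I=\{I\}$ and $q=p$, after adding the bias $C\psi|I|$.

For the third claim, note that $[\zeta]_{\mathcal I}$ is the norm of the linear map $u\mapsto(\zeta(I_j)u)_j$. Take a $1/2$-net $\mathcal N$ of the unit sphere with at most $5^m$ points. Then $[\zeta]_{\mathcal I}\le2\max_{u\in\mathcal N}\|Y_u\|+C\psi|I|$. With $q=m+p$, the maximum has $L^p$ norm at most
$$5^{m/q}\max_{u\in\mathcal N}\|Y_u\|_{L^q}\le Cp\psi N,$$
by (14) and $m/a=N$. ∎

## B Detailed Proofs in Section 4

### B.1 Proof of Proposition 4.2

We need a stability lemma in which the first block is solved backward in time and the second forward. The first block may be empty.

**Lemma B.1.** Let $P_1,P_2$ be diagonal with entries in $[0,\varrho]$. Let $G_1,\dots,G_S$ satisfy $\|\mathcal M_G\|\le3\beta$, where $\beta\le c$. Suppose $u_1,\dots,u_{S+1}$ satisfy, for $1\le s\le S$,
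$$u_s^{(1)}=P_1u_{s+1}^{(1)}-(G_su_s)^{(1)},\qquad u_{s+1}^{(2)}=P_2u_s^{(2)}+(G_su_s)^{(2)}.\tag{15}$$
Put $\alpha=(P_1u_{S+1}^{(1)},u_1^{(2)})$ and $u_s^0=(P_1^{|S-s|}\alpha^{(1)},P_2^{|s-1|}\alpha^{(2)})$ for $s\in\mathbb Z$. Then there is $\bar u\in H$, depending linearly on $u$, such that $\bar u_s=u_s$ for $1\le s\le S$, $\bar u^{(2)}_{S+1}=u^{(2)}_{S+1}$, and
$$\|u^0\|_H+\|\bar u\|_H\le C\|\alpha\|,\qquad\|\bar u-u^0\|_H\le C\beta\|\alpha\|.$$
In particular, $\|\bar u_s\|\le C\gamma^{-1/2}\|\alpha\|$ for every $s$.

*Proof.* For $\lambda\in[0,\varrho]$, put $\ell=1-\lambda\ge\gamma/3$. By (10), the Fourier transform of $(\lambda^{|s|})_s$ satisfies
$$\frac{1-\lambda^2}{|1-\lambda e^{2\pi i\omega}|^2}\le\frac{C\ell}{(\ell+|\omega|)^2}.$$
The squared $H$ norm of this sequence is thus at most $C\int\ell^2(\ell+|\omega|)^{-3}\le C$. Summing over coordinates gives $\|u^0\|_H\le C\|\alpha\|$.

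Define
$$(\mathcal Ge)_s=\Big(-\sum_{i\ge0}P_1^ie_{s+i}^{(1)},\ \sum_{i\ge0}P_2^ie_{s-1-i}^{(2)}\Big).$$
In each coordinate this is a Fourier multiplier of modulus at most $C/(\gamma+|\omega|)$, by (10). Hence $\mathcal G:H^*\to H$ has norm at most $C$.

Let $e_s=G_su_s$ for $1\le s\le S$ and $e_s=0$ otherwise, and set $\bar u=u^0+\mathcal Ge$. Unrolling (15) shows that $\bar u$ agrees with $u$ as stated. Consequently $\bar u=u^0+\mathcal G\mathcal M_G\bar u$. Since $\|\mathcal G\mathcal M_G\|\le C\beta\le1/2$, both norm bounds follow. Finally, $\|\bar u_s\|\le\|\bar u\|_{\ell^2}\le\gamma^{-1/2}\|\bar u\|_H$. ∎

We turn to the proposition. Let $x_s=X_sx_{s-1}$ be any trajectory. For $\mu\in\{\varrho,\varrho^2\}$, put $u_s=\mu^{S-s}Wx_{s-1}$. Then $u_{s+1}=\mu^{-1}(\Lambda+W^2E_s)u_s$. Since $W^2=\operatorname{diag}(\Lambda_1,\mathrm{Id})$, this is (15) with
$$P_1=\mu\Lambda_1^{-1},\qquad P_2=\mu^{-1}\Lambda_2,\qquad G_s=\operatorname{diag}(\mathrm{Id},\mu^{-1}\mathrm{Id})E_s,$$
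and $\alpha=(\Lambda_1^{-1/2}x_S^{(1)},\ \mu^{S-1}x_0^{(2)})$. Lemma B.1 applies, because $\|\Lambda_1^{-1}\|\le1$, $\|\Lambda_2\|\le\varrho^3$ and $\mu^{-1}\le9/4$.

**Proof of (6).** First take $x_0^{(2)}=0$ and $\mu=\varrho$. Then $x_S^{(1)}=M_{11}x_0^{(1)}$, and
$$\varrho^{S-1}\|x_0^{(1)}\|\le\|u_1\|\le C\gamma^{-1/2}\|M_{11}x_0^{(1)}\|.$$
So $M_{11}$ is invertible, with $\|M_{11}^{-1}\|\le C\gamma^{-1/2}\varrho^{-S}$.

Next take $x_0^{(1)}=-M_{11}^{-1}M_{12}x_0^{(2)}$ and $\mu=\varrho^2$. Then $x_S=(0,Dx_0^{(2)})$, and
$$\|Dx_0^{(2)}\|\le\|u_{S+1}^{(2)}\|\le C\gamma^{-1/2}\varrho^{2S}\|x_0^{(2)}\|.$$
Multiplying the two bounds and using $\varrho^S\le e^{-2K}$ proves (6).

**Proof of (7).** For $q\in\mathbb R^r$, take $x_0=(M_{11}^{-1}q,0)$ and $\mu=\varrho$, so that $x_S=(q,M_{21}M_{11}^{-1}q)$. For $q'\in\mathbb R^{m-r}$, define $v_S=q'$ and $v_{s-1}=\varrho^{-2}(X_s)_{22}v_s$. We unroll the recursion
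$$x_s^{(2)}=(X_s)_{22}x_{s-1}^{(2)}+\varrho^{s-S}F_su_s^{(1)}$$
and use the symmetry of $(X_s)_{22}$. This gives the exact identity
$$\langle q',M_{21}M_{11}^{-1}q\rangle=\sum_{s=1}^S\langle v_s,\tilde F_su_s^{(1)}\rangle.$$

Lemma B.1 extends $u^{(1)}$ to an element $\mathbf Uq$ of $H$. Time reversal preserves both norms and turns the recursion for $v$ into (15) with an empty first block. So the lemma also extends $v$ to an element $\mathbf Vq'$ of $H$. The corresponding noiseless maps are
$$(\mathbf U_0q)_s=(\varrho\Lambda_1^{-1})^{|S-s|}\Lambda_1^{-1/2}q,\qquad(\mathbf V_0q')_s=(\varrho^{-2}\Lambda_2)^{|S-s|}q'.$$
All four linear maps have norm at most $C$, and $\|\mathbf U-\mathbf U_0\|+\|\mathbf V-\mathbf V_0\|\le C\beta$.

With adjoints taken under the duality pairing, we have $M_{21}M_{11}^{-1}=\mathbf V^*\mathcal M_{\tilde F}\mathbf U$ and $Z=\mathbf V_0^*\mathcal M_{\tilde F}\mathbf U_0$. Their difference is
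$$(\mathbf V-\mathbf V_0)^*\mathcal M_{\tilde F}\mathbf U+\mathbf V_0^*\mathcal M_{\tilde F}(\mathbf U-\mathbf U_0),$$
whose Frobenius norm is at most $C\beta\|\mathcal M_{\tilde F}\|_{\rm HS}$. ∎

### B.2 Proof of Lemma 4.3

Let $A_j$ average a sequence over each interval $(i2^j,(i+1)2^j]$, $i\in\mathbb Z$. Writing the variance on an interval as a sum over pairs gives
$$\|u-A_ju\|_{\ell^2}^2\le2^{-j}\sum_{l=1}^{2^j-1}\sum_s\|u_{s+l}-u_s\|^2\le C\int\min\{1,4^j\omega^2\}\|\hat u\|^2.$$
Consider the Haar decomposition
$$u=\sum_{j<J-1}A_j(u-A_{j+1}u)+A_{J-1}u.$$
Its term of level $j$ is constant on each $I\in\mathcal D$ of length $2^j$. Call that value $c_I$. Then $u_s=\sum_{I\ni s}c_I$ for $1\le s\le S$, and
$$\sum_{I\in\mathcal D}\|c_I\|^2\le\sum_{j<J-1}2^{-j}\|u-A_{j+1}u\|_{\ell^2}^2+L^{-1}\|u\|_{\ell^2}^2\le C\|u\|_H^2.$$
The last step uses $\sum_{j\ge0}2^{-j}\min\{1,4^j\omega^2\}\le C|\omega|$ and $1/L\le\gamma$.

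If $u'$ has coefficients $c'_I$, then for any matrices $B_s$,
$$\sum_{s=1}^S\langle u'_s,B_su_s\rangle=\sum_{I,I'\in\mathcal D}\langle c'_{I'},B(I\cap I')c_I\rangle.$$
Thus $\mathcal M_B$ factors through the block matrix $\mathbf B=[B(I\cap I')]_{I',I}$ by maps of norm at most $C$. Hence $\|\mathcal M_B\|\le C\|\mathbf B\|$ and $\|\mathcal M_B\|_{\rm HS}\le C\|\mathbf B\|_{\rm F}$.

Dyadic intervals are nested or disjoint, so each one is the intersection of at most $2J$ ordered pairs. Taking $B=\tilde F$ proves the second bound.

For $B=E$, the matrix $\mathbf B$ is symmetric and block diagonal over epochs. Within epoch $k$, consider the submatrix with rows of level $j'$ and columns of level $j\le j'$. Its product with its transpose is block diagonal, with blocks $\sum_{I\in\mathcal D_{kj},\,I\subseteq I'}E(I)^2$. The submatrix therefore has norm at most $[E]_{\mathcal D_{kj}}$. The squared norm of a partitioned matrix is at most the sum of the squared norms of its parts, which here is at most $2J\sum_j[E]_{\mathcal D_{kj}}^2$. ∎

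### B.3 Proof of Theorem 4.5

**Step 1: $\beta$ is small.** By (5) and Assumption 4.4(b), $\|[E]_{\mathcal D_{kj}}\|_{L^p}\le\varepsilon L$. We apply Lemma 4.3, the triangle inequality in $L^{p/2}$, Markov's inequality and a union bound over epochs. With probability at least $1-\delta/3$,
$$\beta\le CJL\varepsilon(K/\delta)^{1/p}.$$
Since $L\le12/\gamma$, the hypothesis on $\varepsilon$ makes this at most $c'/J$, with $c'$ as small as we wish. On this event, Proposition 4.2 applies and gives
$$\|M_{21}M_{11}^{-1}\|_{\rm F}\le\|Z\|_{\rm F}+J^{-1}\|\mathcal M_{\tilde F}\|_{\rm HS}.\tag{16}$$

**Step 2: the weighted sums.** Suppose random matrices $Y_1,\dots,Y_n$ satisfy $\|\sum_{i\le l}Y_i\|_{L^p}\le\sigma\sqrt l$ for all $l\le n$. Let $P$ be diagonal with entries in $[0,1]$. Since $\|P^{i-1}-P^i\|\le1/i$, summation by parts gives
$$\Big\|\sum_{i\le l}P^{i-1}Y_i\Big\|_{L^p}\le\sigma\sqrt l+\sigma\sum_{i<l}i^{-1/2}\le3\sigma\sqrt l.$$
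The same holds for weights on the right. Weights on both sides therefore cost a factor of $9$.

We apply this to the $F_s$, read backward through an interval inside epoch $k$. Assumption 4.4(a) allows $\sigma=\sqrt{w/b_k}$. Every index in this epoch has $\|\Lambda_2\|^{S-s}\le\varrho^{S-s}\le e^{-2(K-k)}$. Hence, by (5),
$$\|Z\|_{L^p}\le9\sum_ke^{-2(K-k)}\sqrt{wL/b_k}\le CL\sqrt{w/N}.$$
Likewise, $\|\tilde F(I)\|_{L^p}\le3e^{-2(K-k)}\sqrt{w|I|/b_k}$ for $I$ in epoch $k$. The dyadic intervals of one epoch have total length $JL$, so Lemma 4.3 and the triangle inequality in $L^{p/2}$ yield
$$\big\|\,\|\mathcal M_{\tilde F}\|_{\rm HS}\big\|_{L^p}^2\le CJ^2\sum_ke^{-4(K-k)}\frac{wL}{b_k}\le CJ^2L^2\frac wN.$$
By Markov's inequality, the right side of (16) is at most $C\delta^{-1/p}\gamma^{-1}\sqrt{w/N}$ with probability at least $1-\delta/3$.

**Step 3: the random start.** As in Jain et al. (2016), we view the whole run as one multiplication of $\Omega$ by $M$. Condition on data in the event of Step 1. Write
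$$[M_{11}\ M_{12}]=RO,\qquad R=(M_{11}M_{11}^\top+M_{12}M_{12}^\top)^{1/2}.$$
Then $O$ has orthonormal rows, $\|R^{-1}\|\le\|M_{11}^{-1}\|$, and $O\Omega$ is a standard Gaussian $r\times r$ matrix. The top block $RO\Omega$ of $M\Omega$ is almost surely invertible. Hence no iterate loses rank, and $\hat U$ has the same span as $M\Omega$.

The tangents of the principal angles are the nonzero singular values, padded with zeros, of the bottom block of $M\Omega$ times the inverse of its top block. This matrix equals
$$M_{21}M_{11}^{-1}+D\,\Omega^{(2)}(O\Omega)^{-1}R^{-1}.\tag{17}$$

The norm of each row of $(O\Omega)^{-1}$ is the reciprocal of the distance from one column of $O\Omega$ to the span of the others. That distance is distributed as $|N(0,1)|$. A union bound and Markov's inequality show that, with probability at least $1-\delta/3$,
$$\|(O\Omega)^{-1}\|\le Cr^{3/2}/\delta,\qquad\|\Omega\|_{\rm F}\le C\sqrt{mr/\delta}.$$
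By (6), the second term of (17) then has Frobenius norm at most $C\gamma^{-1}(m/\delta)^3e^{-2K}$. This is at most $e^{-K}$ when $C_0$ is large enough. Since sines are at most tangents, the three steps prove the theorem. ∎

### B.4 Proof of Theorem 4.7

We have $\xi_t=Q\zeta_tQ$ with $Q=\operatorname{diag}(\mathrm{Id},(\Lambda_2/\lambda_r)^{1/2})$. Therefore
$$[\xi]_{\mathcal I}\le[\zeta]_{\mathcal I},\qquad\|\xi(I)_{21}\|_{\rm F}^2\le(1-\gamma)\sum_{i\le r}\|\zeta(I)e_i\|^2.$$
Take $p=\log(1/\delta)\ge2$. By Lemma 2.5, Assumption 4.4 holds with
$$w=C_d\,p^2r(1-\gamma)\Psi N,\qquad\varepsilon=C_d\,pK\sqrt\Psi.$$
Since $(\delta/K)^{1/p}\ge e^{-1}K^{-1/2}$, condition (9) implies the bound on $\varepsilon$ required by Theorem 4.5. Since $\Psi\ge3/(4N)$, it also implies $N\ge4KL$. Finally, $\delta^{-1/p}=e$ and $e^{-2K}\le(1-\gamma)/N\le2(1-\gamma)\Psi$. Theorem 4.5 now gives the claim. ∎

### B.5 Proof of Theorem 4.8

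We use Fano's method with a packing of orthonormal frames, as Vu and Lei (2013) do for independent data. Our perturbation depends on the frequency. It is largest at low frequencies, which carry much of the variance but few degrees of freedom. Put $a=m/N$ and $x=a\tau\le1/4$.

**Step 1: the frequency profile.** Let
$$h(\omega)=\nu^{-1}\tau|\tau\omega|^{-2d}\min\{1,|\tau\omega|^{-2}\},$$
where $\nu$ is chosen so that $\int h=1$. Then $1\le\nu\le C_d$, and so $2h\le g$. For a constant $c_0\le1/3$ to be fixed later, put
$$\vartheta^2=\frac1a\int\min\{h,h(a)\}^2,\qquad b(\omega)=\frac{c_0}{\vartheta}\min\{h(\omega),h(a)\},\qquad\bar b=\int bh.$$
Since $\vartheta\ge h(a)$, we have $0\le b\le c_0$. Also $\int b^2=c_0^2a$ and $\bar b\ge c_0a\vartheta$. Thus
$$\bar b^2\ge c_0^2\,a\int_a^{1/(2\tau)}h^2=\frac{c_0^2}{\nu^2}\,x\int_x^{1/2}v^{-4d}dv\ge\frac{c_0^2\Psi}{3\nu^2}.\tag{18}$$

**Step 2: the hypotheses.** Let $n=m-r\ge r$. For $V\in\mathbb R^{n\times r}$ with orthonormal columns, define
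$$\tilde V=\begin{pmatrix}0&V^\top\\V&0\end{pmatrix},\qquad\Lambda_0=\operatorname{diag}(\mathrm{Id}_r,(1-\gamma)\mathrm{Id}_n),\qquad f_V=h\,\Lambda_0^{1/2}(\mathrm{Id}+b\tilde V)\Lambda_0^{1/2}.$$
The Gaussian series with spectral density $f_V$ has covariance $\Sigma_V=\Lambda_0^{1/2}(\mathrm{Id}+\bar b\tilde V)\Lambda_0^{1/2}$. As $b,\bar b\le1/3$, we have $f_V\preceq2h\Sigma_V\preceq g\Sigma_V$.

On the plane spanned by $(e_i,0)$ and $(0,Ve_i)$, the matrix $\Sigma_V$ has diagonal entries $1$ and $1-\gamma$, and off-diagonal entry $\bar b\sqrt{1-\gamma}$. On the complement of these $r$ planes, it equals $(1-\gamma)\mathrm{Id}$. Hence $\lambda_r\ge1$ and $\lambda_{r+1}\le1-\gamma$, so the series belongs to $\mathcal P(d,\tau,\gamma)$. Its principal subspace is spanned by
$$U_V=\begin{pmatrix}\cos\theta\,\mathrm{Id}\\ \sin\theta\,V\end{pmatrix},\qquad\tan2\theta=\frac{2\bar b\sqrt{1-\gamma}}\gamma.$$
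The distance $\|\sin\Theta\|_{\rm F}$ is $2^{-1/2}$ times the Frobenius distance between the projectors. Their off-diagonal blocks give
$$\|\sin\Theta(U_V,U_{V'})\|_{\rm F}^2\ge\tfrac14\sin^2(2\theta)\,\|V-V'\|_{\rm F}^2\ge\tfrac18\min\{1,\tan^22\theta\}\,\|V-V'\|_{\rm F}^2.\tag{19}$$

**Step 3: the divergence.** Let $P_V$ be the law of $N$ consecutive samples, and let $P_0$ be the law for the spectral density $h\Lambda_0$. After whitening with respect to $P_0$, the covariance of $P_V$ is $\mathrm{Id}+B\otimes\tilde V$, where
$$B=T(h)^{-1/2}T(hb)T(h)^{-1/2},\qquad\|B\|\le1/3.$$
Since $t-\log(1+t)\le t^2$ for $|t|\le1/3$ and $\|\tilde V\|_{\rm F}^2=2r$, we obtain $\mathrm{KL}(P_V\|P_0)\le r\|B\|_{\rm F}^2$.

Let $\mathcal T\subset L^2(h\,d\omega)$ be the span of $e^{2\pi it\omega}$, $0\le t<N$. The matrix $B$ represents the compression to $\mathcal T$ of multiplication by $b$, in some orthonormal basis $\varphi_1,\dots,\varphi_N$. Hence
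$$\|B\|_{\rm F}^2\le\int b^2h\sum_i|\varphi_i|^2,\qquad\sum_i|\varphi_i(\omega)|^2=\sup_{0\ne\varphi\in\mathcal T}\frac{|\varphi(\omega)|^2}{\int|\varphi|^2h}.$$
We need a bound on this supremum of the kind known for doubling weights (Mastroianni and Totik, 2000), and we prove it directly.

Fix a smooth, compactly supported function $\phi$ equal to one on $[-1,1]$, and let $\kappa(v)=\sum_k\phi(k/N)e^{2\pi ikv}$. Then $\varphi=\kappa*\varphi$ for all $\varphi\in\mathcal T$. Poisson summation gives $|\kappa(v)|\le CN(1+N|v|)^{-3}$ for $|v|\le1/2$.

Put $\omega_*=\max\{|\omega|,1/N\}$. As functions of $|\omega|$, $h$ is nonincreasing and $|\omega|^3h$ is nondecreasing. With arguments taken modulo one, it follows that $h(\omega-v)\ge h(\omega_*)(1+N|v|)^{-3}$. By Cauchy–Schwarz, the supremum is at most
$$\int\frac{|\kappa(v)|^2}{h(\omega-v)}\,dv\le\frac{CN}{h(\omega_*)}.$$
Since $h$ is proportional to $|\omega|^{-2d}$ on $|\omega|\le1/N$, we conclude that
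$$\mathrm{KL}(P_V\|P_0)\le CrN\int b^2+Crc_0^2N\int_{|\omega|\le1/N}\frac{h}{h(1/N)}\le C_d\,c_0^2\,rm.\tag{20}$$

**Step 4: packing and testing.** Write a standard Gaussian $n\times r$ matrix as $G=V(G^\top G)^{1/2}$. The frame $V$ is uniformly distributed and independent of $G^\top G$. So $\mathbb E[G\mid V]=\bar\sigma V$, where $\bar\sigma$ is the mean of a uniformly chosen singular value $\sigma$ of $G$. Since $\mathbb E\sigma^2=n$ and $\mathbb E\sigma^4=n(n+r+1)\le3n^2$, Hölder's inequality gives $\bar\sigma^2\ge n/3$.

For a fixed frame $V'$, Jensen's inequality gives $\mathbb Ee^{t\bar\sigma\langle V,V'\rangle}\le e^{t^2r/2}$. Hence
$$\mathbb P(\|V-V'\|_{\rm F}^2\le r)=\mathbb P(\langle V,V'\rangle\ge r/2)\le e^{-nr/24}.$$
A maximal family of frames with pairwise squared distances greater than $r$ therefore has cardinality $M_0\ge e^{rm/48}$. In particular, $M_0\ge2$.

Consider the open balls around the subspaces $U_V$ of this family, with radius half their minimal distance. They are disjoint. Suppose that for every $V$, the estimator falls in the ball around $U_V$ with $P_V$-probability at least $3/4$. Under $P_0$, these events have average probability at most $1/M_0$. Let $\mathrm{kl}$ denote the divergence between Bernoulli laws. Data processing and convexity give
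$$\max_V\mathrm{KL}(P_V\|P_0)\ge\mathrm{kl}\big(\tfrac34,\tfrac1{M_0}\big)\ge\tfrac16\log M_0\ge\frac{rm}{288}.$$
The middle inequality is checked directly for $M_0=2$. For $M_0\ge3$, it follows from $\mathrm{kl}(\frac34,\frac1{M_0})\ge\frac34\log M_0-0.57$.

This contradicts (20) once $c_0$ is small enough, depending only on $d$. So for some $V$, the estimator misses its ball with probability at least $1/4$. By (18) and (19), the squared radius of that ball is at least $c_d\,r\min\{1,(1-\gamma)\Psi/\gamma^2\}$. ∎
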